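# Testing Single Crossing with Stochastic Choice Data from Many Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian decision maker with a single crossing utility function observes a signal ordered by the monotone likelihood ratio (MLR). With one menu, Bhatt (2025) shows that state conditional choice data fit this model exactly when they are MLR-ordered. We study data from many menus, including all binary ones, generated without ties by one utility function and one signal. The MLR test extends to such data and reveals the signal, which we assume has full support. Whether the test is sufficient depends on an odds ratio $\kappa$ that measures the precision of this signal. With $M$ actions and $K\ge2$ revealed realizations, it is sufficient if $M<\sqrt\kappa$ and insufficient if $M\ge42K\sqrt\kappa$. For finitely many states and any fixed, rational, strictly MLR signal, rationalizability is a linear program if the signal has rank two and is NP-complete otherwise. Choices can also certify that a signal is precise when the state is never observed.

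---

In the standard model of monotone choice under uncertainty, a decision maker (DM) has a utility function with the single crossing property (SCP) and observes an MLR-ordered signal. Her ranking of the actions then moves toward higher actions as the signal rises (Karlin and Rubin 1956; Athey 2002). An analyst who observes neither the utility function nor the signal would like to know whether the model implies anything more.

Bhatt (2025) shows that it does not when there is a single menu. Monotone behavior makes the state conditional choice probabilities MLR-ordered, and every MLR-ordered dataset is rationalizable. A single menu, however, reveals only the best action at each signal, whereas the SCP restricts every pair of actions. To examine the whole hypothesis, the analyst has to vary the menu.

This paper determines what happens when she does. We assume that all binary menus are observed, that the DM's information does not depend on the menu, and that the DM is never indifferent. Monotone behavior is again equivalent to a simple condition on the data, which we call the *MLR test*. A dataset that passes the test reveals a signal and a ranking of the actions at each realization. We assume that every revealed realization can occur in every state. The question is whether those rankings come from one single crossing utility function.

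Our first result says that the answer is governed by one number, the *precision* $\kappa$ of the revealed signal. Suppose there are $M$ actions and $K\ge2$ realizations. If $M<\sqrt\kappa$, every dataset that passes the test is rationalizable. If $M\ge42K\sqrt\kappa$, some dataset with the same signal passes the test and is not rationalizable. Monotonicity therefore exhausts the content of the model, for any number of actions, if and only if precision is infinite. Precision is infinite when a state ranging over the real line is observed with normal noise. It is finite under logistic noise with at least four realizations, and whenever there are finitely many states.

The reason is that noise gives an ordinal hypothesis cardinal consequences. If two realizations lead to similar beliefs, the advantage of a higher action cannot shrink much from the lower realization to the higher one. Rankings reveal which utility differences contain which others, and these comparisons can be chained into a contradiction.

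Our second result describes the additional restrictions when there are finitely many states and the signal is rational and strictly MLR-ordered. If its likelihood matrix has rank two, they form an explicit linear program. For *every* fixed such signal of higher rank, testing them is NP-complete. In neither case can they be captured by conditions on boundedly many actions at a time.

The restrictions also have a use. Some choice patterns are open only to a well informed DM, so the analyst can bound precision from below without observing the state.

**Related literature.** Caplin and Martin (2015) characterize Bayesian expected utility with state conditional data, and Bhatt (2025) adds the two shape restrictions studied here. Lu (2016) recovers private information from choices among menus of acts. Doval, Eilat, Liu and Zhou (2024) test Bayesian behavior when utility is known and only the marginal distribution of actions is observed.

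Apesteguia, Ballester and Lu (2017) characterize random utility with single crossing preferences. Our recovery of rankings from binary choice probabilities is their construction, carried out in all states at once. Their rankings are primitives, while ours must be conditional expectations of one utility function. Lazzati, Quah and Shirai (2018) test single crossing when the DM knows the parameter. Kartik, Lee and Rappoport (2024) obtain cardinal restrictions by imposing single crossing on all lotteries; here it is imposed only on actions.

That single crossing rankings need not have a representation with increasing differences is known in geometry (Asinowski 2008; Felsner, Pilz and Schnider 2022). Our example is a quantitative obstruction of that kind. Encoding inequalities by arrangements of lines is a classical idea (see Shor 1991). Echenique (2014) proves hardness of a revealed preference test for a different hypothesis, separability.

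Section 1 gives the model and the main results. Section 2 treats two states, and Section 3 gives an example. Sections 4 and 5 show that high precision is necessary and sufficient for the test to be complete. Section 6 proves hardness, Section 7 concerns inference about information, and Section 8 concludes.

## 1 The Model

### 1.1 Preliminaries

Let $A$ be a linearly ordered set of $M$ actions. The set of states $\Theta$ is either $\{1,\dots,N\}$ or an interval of the real line, and the prior $\mu_0$ has full support.

An *information structure* $\pi$ has realizations $1,\dots,K$. Realization $s$ has probability $\pi_s(\theta)$ in state $\theta$, where $\pi_s$ is continuous and not identically zero. The structure is *MLR-ordered* if
$$\pi_s(\theta)\pi_t(\theta')\ge\pi_s(\theta')\pi_t(\theta)\qquad\text{for all }s<t,\ \theta<\theta',$$
and *strictly* MLR-ordered if these inequalities are strict. It has *full support* if every $\pi_s(\theta)$ is positive. A real-valued MLR signal is covered by pooling it into the finitely many intervals on which the DM's ranking is constant.

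Utility functions $u:A\times\Theta\to\mathbb R$ are bounded and measurable.

**Definition 1.** The function $u$ satisfies the *SCP* if, for $a<b$ and $\theta<\theta'$, the difference $d=u(b,\cdot)-u(a,\cdot)$ satisfies
$$d(\theta)\ge0\Rightarrow d(\theta')\ge0\qquad\text{and}\qquad d(\theta)>0\Rightarrow d(\theta')>0.$$

After realization $s$, the DM ranks the actions by
$$U_s(a)=\int\pi_s(\theta)u(a,\theta)\,d\mu_0(\theta).$$
Following Bhatt, we call a DM with an SCP utility function and MLR-ordered information a *monotone Bayesian expected utility DM* (MBEU-DM). We also require that no $U_s$ has ties. Some such requirement is needed, since a constant utility function explains any choices.

A *profile* is a sequence $(\succ_1,\dots,\succ_K)$ of strict rankings of $A$ in which consecutive rankings differ and
$$a<b,\quad s<t,\quad b\succ_sa\quad\Longrightarrow\quad b\succ_ta.\tag{1}$$
A profile is *realizable under $\pi$* if there is an SCP utility function for which each $U_s$ represents $\succ_s$.

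### 1.2 Data and rationalizability

**Definition 2.** A *dataset* specifies a distribution $q(\cdot\mid B,\theta)$ on $B$, continuous in $\theta$, for every state and every menu $B$ in some collection containing all two-element subsets of $A$. It is *rationalizable* if a single MBEU-DM generates all these distributions.

For $a<b$, write $p_{ab}(\theta)=q(b\mid\{a,b\},\theta)$.

**Definition 3.** A dataset passes the *MLR test* if the following hold.

1. The distinct functions among the $p_{ab}$ and the constants $0$ and $1$ can be listed as $1=P_1\ge P_2\ge\dots\ge P_{K+1}=0$, and the differences $\pi_s=P_s-P_{s+1}$ are MLR-ordered.
2. If $a<b<c$, then $\min\{p_{ab},p_{bc}\}\le p_{ac}\le\max\{p_{ab},p_{bc}\}$.
3. For every observed menu, with $\min\emptyset=1$ and $\max\emptyset=0$,
$$q(a\mid B,\cdot)=\Big(\min_{b\in B,\,b<a}p_{ba}-\max_{c\in B,\,c>a}p_{ac}\Big)^+.$$

We call $\pi$ the *revealed information structure*. The *revealed profile* is defined, for $a<b$, by setting $b\succ_sa$ if $p_{ab}\ge P_s$ and $a\succ_sb$ otherwise.

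**Lemma 1.** *A dataset is rationalizable if and only if it passes the MLR test and its revealed profile is realizable under its revealed information structure. Moreover, any MLR-ordered $\pi$ and any profile of the same length generate a dataset that passes the test and reveals them.*

*Proof.* See Appendix A. ∎

**Definition 4.** The *precision* of a full support, MLR-ordered $\pi$ with $K\ge2$ is
$$\kappa(\pi)=\sup_{\theta_1\le\dots\le\theta_K}\ \min_{s<K}\ \frac{\pi_s(\theta_s)\,\pi_{s+1}(\theta_{s+1})}{\pi_{s+1}(\theta_s)\,\pi_s(\theta_{s+1})}\ \in[1,\infty].$$

Precision is high when each realization can be matched with a state so that all neighboring odds ratios are large. It equals $1$ if there are fewer states than realizations. Multiplying a function $\pi_s$ by a positive constant changes neither precision nor realizability, and we use such rescalings freely.

Say that the MLR test is *complete at $(\pi,M)$* if every dataset on $M$ actions that passes the test and reveals $\pi$ is rationalizable.

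**Theorem 1.** *Let $\pi$ be MLR-ordered, with full support, $K\ge2$ realizations and precision $\kappa$.*

1. *If $M\ge42K\sqrt\kappa$, the MLR test is not complete at $(\pi,M)$.*
2. *If $M<\sqrt\kappa$, the MLR test is complete at $(\pi,M)$.*

*In particular, the test is complete at $(\pi,M)$ for every $M$ if and only if $\kappa=\infty$.*

**Corollary 1.** *Let $\Theta=\mathbb R$, and let $\pi$ report which of $K\ge2$ nondegenerate intervals partitioning $\mathbb R$ contains $\theta+\xi$. If the noise $\xi$ is normal, the test is complete for every $M$. If $\xi$ is logistic and $K\ge4$, it is incomplete for all large $M$.*

*Proof.* Both densities are log-concave, so $\pi$ is MLR-ordered. In the normal case each ratio $\pi_{s+1}/\pi_s$ tends to infinity with $\theta$. Choosing $\theta_1,\dots,\theta_K$ successively gives $\kappa=\infty$. In the logistic case the log density is Lipschitz and the second and third intervals are bounded. Hence $\log(\pi_3/\pi_2)$ is bounded and $\kappa<\infty$. ∎

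With finitely many states and full support, precision is finite. The next result describes the testing problem in that case. The *rank* of $\pi$ is that of the matrix $(\pi_s(\theta))$.

**Theorem 2.** *Fix $N\ge2$ states, a rational prior, and a rational, full support, strictly MLR-ordered $\pi$ with $K\ge2$. Consider the datasets, on any number of actions, that pass the MLR test and reveal $\pi$.*

1. *If $\pi$ has rank two, rationalizability can be decided in polynomial time.*
2. *If $\pi$ has rank at least three, deciding rationalizability is NP-complete, already when the menus are exactly the binary ones.*
3. *In either case, for every $n$ there is such a dataset that is not rationalizable although its restriction to any $n$ actions is.*

## 2 The binary-state case

Two states, or two realizations, give a matrix of rank at most two. The following result covers both cases.

Here and in Section 6, $\Theta$ is finite and $\gamma_\theta(s)$ denotes the posterior probability of $\theta$ after $s$. We regard $\gamma_\theta$ as a vector in $\mathbb R^K$ and rescale so that $U_s(a)=\sum_\theta\gamma_\theta(s)u(a,\theta)$.

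**Proposition 1.** *Let $\Theta$ be finite and let $\pi$ be MLR-ordered, with full support and rank two. A profile is realizable under $\pi$ if and only if there are $v,w\in\mathbb R^A$ such that*

1. *$\gamma_1(s)v+\gamma_N(s)w$ represents $\succ_s$ for every $s$;*
2. *$w(b)\ge w(a)$ whenever $a<b$ and $b\succ_1a$;*
3. *$v(a)\ge v(b)$ whenever $a<b$ and $a\succ_Kb$.*

*Proof.* See Appendix B. ∎

These are polynomially many linear inequalities, which proves Theorem 2(1). The first condition expresses Bayesian expected utility. The other two are what single crossing adds. They concern the pairs of actions between which the DM always makes the same choice.

## 3 An Example

We use the following lemma throughout. Its first part is the inequality behind the usual proof that MLR preserves single crossing.

**Lemma 2.** *Let $\pi$ be MLR-ordered with full support, and let $u$ satisfy the SCP. Suppose $U_s(b)>U_s(a)$. Let $t>s$ if $b>a$, and let $t<s$ if $b<a$. Put*
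$$d=u(b,\cdot)-u(a,\cdot),\qquad D_j=U_j(b)-U_j(a),\qquad r=\pi_t/\pi_s.$$

1. *$D_t\ge(\inf r)\,D_s$.*
2. *If $D_s\ge1$ and $D_t\le\varepsilon$, where $\varepsilon>0$, then $\int_{\{r>3\varepsilon\}}\pi_s|d|\,d\mu_0\le1/3$.*

*Proof.* By the SCP and MLR, $r$ is at least as large at any state with $d>0$ as at any state with $d<0$. Let $\rho$ be the infimum of $r$ on $\{d>0\}$. Then $(r-\rho)d\ge0$ everywhere, so
$$D_t-\rho D_s=\int|r-\rho|\,\pi_s|d|\,d\mu_0\ge0.$$
This gives the first part. In the second part the left side is at most $\varepsilon-\rho$. Hence $\rho\le\varepsilon$, and the integral in the statement is at most $(\varepsilon-\rho)/(3\varepsilon-\rho)\le1/3$. ∎

Let there be two equally likely states and a binary signal that matches the state with probability $p\in(1/2,1)$. Put $\delta=(1-p)/p$. The actions are $1<\dots<10$, ranked from best to worst as follows.

| Realization | Ranking |
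|---|---|
| low | 2, 7, 8, 1, 10, 3, 4, 5, 6, 9 |
| high | 7, 10, 9, 8, 5, 3, 2, 1, 6, 4 |

These rankings satisfy (1), so the resulting dataset passes the MLR test. Each menu, taken alone, passes Bhatt's test. Since $\pi$ is invertible, the whole dataset is generated by some Bayesian DM with this signal.

Suppose her utility function satisfies the SCP, and write $x=U_1$ and $y=U_2$. Using the rankings and Lemma 2(1) alternately,
$$
\begin{aligned}
x_{10}-x_9&>(x_3-x_4)+(x_5-x_6)\ \ge\ \delta\,[(y_3-y_4)+(y_5-y_6)]\\
&>2\delta\,(y_2-y_1)\ \ge\ 2\delta^2(x_2-x_1)\\
&>2\delta^2(x_7-x_8)\ \ge\ 2\delta^3(y_7-y_8)\\
&>2\delta^3(y_{10}-y_9)\ \ge\ 2\delta^4(x_{10}-x_9).
\end{aligned}
$$
Thus $2\delta^4<1$. This fails at $p=0.54$, so the data then refute single crossing. If instead $p>10/11$, precision exceeds $100$ and Theorem 1(2) shows that the same rankings are realizable.

## 4 Proof of Necessity

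With two realizations it was enough to find two states that the signal separates well. In general we must find a whole chain of states. We construct a profile that forces, for each $s$, a state in which realization $s$ is much more likely than both of its neighbors, after one common rescaling.

**Proposition 2.** *For all integers $K\ge2$ and $m\ge7$ there is a profile of length $K$ on $6mK$ actions with the following property. If it is realizable under a full support, MLR-ordered $\pi$, then $\kappa(\pi)\ge m^2/36$.*

*Proof.* **The profile.** Let $\omega=\sqrt2-1$, so that $2\omega-1=-\omega^2$. For $s\in\{1,\dots,K\}$ and $\sigma\in\{-1,1\}$, define the line
$$L_{s,\sigma}(t)=\sigma\omega^{s-1}\big(\omega+(t-s)(\omega-1)\big).$$
These $2K$ lines have distinct slopes, and
$$L_{s,\sigma}(s-1)=\sigma\omega^{s-1},\qquad L_{s,\sigma}(s)=\sigma\omega^s,\qquad L_{s,\sigma}(s+1)=-\sigma\omega^{s+1}.\tag{2}$$
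To each line attach a group of $m$ triples of actions,
$$a_1<b_1<c_1<a_2<\dots<a_m<b_m<c_m.$$
A group whose line has a larger slope is placed higher in the order on $A$.

Fix disjoint open intervals $J_1<\dots<J_m$ inside $(-1,1)$. At realization $t$, the actions of group $(s,\sigma)$ receive scores.

- If $t=s$, then $b_k,a_k,c_k$ score $2,-2,-3$ respectively.
- If $t>s$, then $b_k,a_k,c_k$ receive strictly decreasing scores in $J_k$.
- If $t<s$, they receive strictly decreasing scores in $J_{m+1-k}$.

The ranking $\succ_t$ compares actions first by the height of their lines at $t$ and then by score. Remaining ties go to the lower action.

We check (1). The difference between the lines of two groups is strictly increasing in $t$, so it vanishes at most once and the comparison can only switch toward the higher action. For different triples in group $(s,\sigma)$, the lower action wins before $s$ and the higher action wins after $s$. Within a triple the comparison never changes. Finally, consecutive rankings differ, because $b_1\succ_sa_2$ and $a_2\succ_{s+1}b_1$ in group $(s,\sigma)$.

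**A common scale.** Suppose $u$ realizes the profile under $\pi$. For group $(s,\sigma)$ put
$$I_{s,\sigma}=\min_kU_s(b_k)-\max_kU_s(a_k)>0.$$
Rescale each $\pi_s$ so that $\max_\sigma I_{s,\sigma}=1$. Put $\varepsilon=2/m$, and set $\pi_0,\pi_{K+1},U_0,U_{K+1}$ equal to zero.

**Claim.** *For every $s$ there is a state $\theta_s$ at which both $\pi_{s-1}/\pi_s$ and $\pi_{s+1}/\pi_s$ are at most $3\varepsilon$.*

Take a group $(s,\sigma)$ with $I_{s,\sigma}=1$. By (2), at realization $s+1$ its line meets that of group $(s+1,-\sigma)$. Its triples are therefore ranked one after another, below all the $b$'s and above all the $a$'s of that group. The same holds at realization $s-1$ with respect to group $(s-1,\sigma)$. Hence
$$\sum_k[U_{s+1}(b_k)-U_{s+1}(a_k)]\le1,\qquad\sum_k[U_{s-1}(b_k)-U_{s-1}(c_k)]\le1,$$
and all terms are nonnegative. (The first bound is trivial for $s=K$, and the second for $s=1$.) Adding the two bounds, we find one triple $a<b<c$ with
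$$
\begin{aligned}
U_s(b)-U_s(a)&\ge1,&\qquad U_{s+1}(b)-U_{s+1}(a)&\le\varepsilon,\\
U_s(b)-U_s(c)&\ge1,& U_{s-1}(b)-U_{s-1}(c)&\le\varepsilon.
\end{aligned}
$$

Let $H=\{\pi_{s+1}/\pi_s>3\varepsilon\}$, which is an upper set of states. If the claim fails, then $\pi_{s-1}/\pi_s>3\varepsilon$ throughout $\Theta\setminus H$. Write $d=u(b,\cdot)-u(a,\cdot)$ and $d'=u(b,\cdot)-u(c,\cdot)$. Lemma 2(2) gives
$$\int_H\pi_s|d|\,d\mu_0\le\tfrac13,\qquad\int_{\Theta\setminus H}\pi_s|d'|\,d\mu_0\le\tfrac13.$$
For $s=K$ or $s=1$, the corresponding set is empty and its bound is immediate. Both $\pi_sd$ and $\pi_sd'$ integrate to at least $1$ over $\Theta$, so
$$\int_{\Theta\setminus H}\pi_s(d-d')\,d\mu_0\ge\tfrac13,\qquad\int_H\pi_s(d-d')\,d\mu_0\le-\tfrac13.$$
Thus $d-d'=u(c,\cdot)-u(a,\cdot)$ is positive at some state and negative at a higher state. This contradicts the SCP and proves the claim.

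For the states $\theta_1,\dots,\theta_K$, each odds ratio in Definition 4 is at least $(3\varepsilon)^{-2}=m^2/36$. This exceeds $1$, so MLR implies $\theta_s<\theta_{s+1}$. Hence $\kappa(\pi)\ge m^2/36$. ∎

To prove Theorem 1(1), take $m=\lfloor6\sqrt\kappa\rfloor+1$. Then $7\le m\le7\sqrt\kappa$ and $m^2/36>\kappa$. The profile of Proposition 2 has at most $42K\sqrt\kappa$ actions and is not realizable under $\pi$. Add any further actions at the bottom of every ranking, in a fixed order, and apply Lemma 1. ∎

## 5 Proof of Sufficiency

We now prove Theorem 1(2). Since $\kappa>M^2$, there are $\delta<1/M$ and states $\theta_1<\dots<\theta_K$ for which all the odds ratios in Definition 4 are at least $\delta^{-2}$.

Rescale the $\pi_s$ so that $\pi_{s+1}/\pi_s=\delta$ at $\theta_s$. By MLR, this ratio is at most $\delta$ at all states up to $\theta_s$, and at least $1/\delta$ at all states from $\theta_{s+1}$ on. Consequently
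$$g_{sj}:=\frac{\pi_s(\theta_j)}{\pi_j(\theta_j)}\le\delta^{|s-j|},\qquad g_{ss}=1.$$

Given a profile, let $R_j(a)$ be the number of actions that $\succ_j$ ranks below $a$. Put $V_s=\sum_jg_{sj}R_j$. Suppose $b\succ_sa$. By (1), the realizations at which this comparison is reversed all lie on one side of $s$. Therefore
$$V_s(b)-V_s(a)\ge1-(M-1)\sum_{k\ge1}\delta^k=\frac{1-M\delta}{1-\delta}>0.\tag{3}$$

Partition $\Theta$ into consecutive intervals $\Theta_1,\dots,\Theta_K$, each $\Theta_j$ being a relative neighborhood of $\theta_j$. For a bounded, measurable, strictly positive function $h$, define
$$u(a,\theta)=h(\theta)R_j(a)\qquad\text{for }\theta\in\Theta_j.$$
This function satisfies the SCP by (1).

The prior has full support and the $\pi_s$ are bounded and continuous. By concentrating $h$ near the points $\theta_j$, we can thus make every integral $\int_{\Theta_j}\pi_sh\,d\mu_0$ as close to $g_{sj}$ as we wish. Then $U_s$ is close to $V_s$, and by (3) it represents $\succ_s$. Lemma 1 completes the proof. ∎

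## 6 Proof of Hardness

We work under the hypotheses of Theorem 2, with the notation of Section 2. Call $d\in\mathbb R^N$ *weakly single crossing* if there are no states $\theta<\theta'$ with $d(\theta)>0>d(\theta')$. By Lemma 5 in Appendix B, it is enough to realize a profile with differences of this kind.

Define
$$G=\Big\{\sum_\theta d(\theta)\gamma_\theta:\ d\text{ weakly single crossing}\Big\},\qquad F=G\cap\mathbb R^K_{++}.$$
If a higher action is always preferred to a lower one, the vector of expected utility differences lies in $F$. We show that rankings can impose linear inequalities on such vectors, and that $F$ is not convex when the rank is at least three.

### 6.1 Expressing inequalities by rankings

A *system* has finitely many unknown vectors in $F$ and finitely many unknown positive scalars. Its constraints are finitely many inequalities
$$\sum_i\alpha_ix_i<\sum_j\beta_jy_j.\tag{4}$$
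Both sums are nonempty, the coefficients are positive rationals, and each $x_i$ or $y_j$ is an unknown scalar or a coordinate of an unknown vector.

**Lemma 3.** *From a system one can construct a profile that is realizable under $\pi$ if and only if the system has a solution. If the coefficients belong to a fixed finite set, the construction takes polynomial time.*

*Proof.* Put
$$\lambda_{st}=\min_\theta\frac{\gamma_\theta(t)}{\gamma_\theta(s)},\qquad e_s=\sum_\theta\theta\,\gamma_\theta(s).$$
These numbers are positive and rational. By strict MLR, $e_1<\dots<e_K$.

**Step 1: rulers and links.** A *ruler at realization $s$* is an ordered list of at least two marks, whose positions on the real line are to be determined. A *segment* of a ruler is the stretch between two consecutive marks, or between the first and last marks. A *link* from a segment $x$ at $s$ to a segment $y$ at $t\ne s$ is the requirement
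$$|y|>\lambda_{st}|x|.\tag{5}$$

Represent coordinate $s$ of each unknown vector by a two-mark ruler at $s$. Call these rulers *bound*, and all others *free*. Represent each unknown scalar by a two-mark ruler at $1$.

For each inequality (4), create a ruler $P$ at $1$ and a ruler $Q$ at $K$, and link the whole of $P$ to the whole of $Q$. Divide $P$ into $\sum_in_i$ consecutive segments and $Q$ into $\sum_jn_j'$ consecutive segments, where the positive integers $n_i,n_j'$ are chosen below. Join $x_i$ to $n_i$ segments of $P$, and join $n_j'$ segments of $Q$ to $y_j$, using each segment once.

Each of these connections is a path of links through its own new two-mark rulers. The realizations along the paths are as follows.

- From a segment at $s$ to $P$: $s\to K\to1$ if $s\ne K$, and $K\to1\to K\to1$ if $s=K$.
- From $Q$ to a segment at $s$: $K\to1\to s$ if $s\ne1$, and $K\to1\to K\to1$ if $s=1$.

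Let $\ell_i$ and $\ell_j'$ be the products of the $\lambda$'s along these paths. The new lengths can be chosen to satisfy all the new links if and only if
$$\lambda_{1K}\sum_in_i\ell_ix_i<\sum_j\frac{n_j'}{\ell_j'}\,y_j.$$
Choose the integers so that this is a positive multiple of (4). They are bounded if the coefficients come from a fixed finite set. The system is now equivalent to the links together with the requirement that its vectors lie in $F$.

Two features of the construction matter below. Every downward link goes from $K$ to $1$. Every link leaving a realization other than $1$ or $K$ enters a new ruler, which can be shortened in any solution until (5) is as nearly tight as we wish.

**Step 2: lines and actions.** Assign a line, meaning an affine function on $\mathbb R$, to each unknown vector. The *height* of its ruler at $s$ is the value of this line at $e_s$. Assign a height to each free ruler. To a link from $s$ to $t$, assign the line whose values at $e_s$ and $e_t$ are the heights of its two rulers.

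Make these choices so that all slopes are distinct, and so that two lines meet at $e_s$ only if they belong to a common ruler at $s$. To see that this is possible, regard slopes and values as linear forms in the chosen parameters. The free heights are independent parameters, and no two bound heights are proportional. Every link has a free ruler, and no two links join the same two rulers. The slope of a link, and its value away from its two rulers, involve both heights with nonzero coefficients. Each unwanted coincidence is therefore the vanishing of a nonzero linear form. The coefficients of these forms lie in a fixed finite set, so successive powers of a large integer avoid all the coincidences.

Give each line two adjacent actions, and order the pairs by slope. Designate one action in each pair as *better*: the higher action for a vector or an upward link, and the lower action for a downward link.

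At realization $s$, rank actions first by the values of their lines at $e_s$. If a line meets no other there, rank its better action first. Arrange the actions that belong to one ruler around its marks:

- The two actions of a vector sit at the two marks of its ruler, with the better one on top.
- A link leaving a segment has its better action just above the top mark and its other action just below the bottom mark.
- A link entering a segment has its better action just below the top mark and its other action just above the bottom mark.

Actions on the same side of the same mark are put in any fixed order. Between two consecutive marks, the actions next to the upper mark rank higher.

Finally, for each $s<K$, add two single actions whose lines have new slopes, lie above all earlier lines on $[1,N]$, and cross strictly between $e_s$ and $e_{s+1}$. Order them by slope and rank them by the values of their lines, like the rest. They make consecutive rankings differ.

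The comparison within each pair is constant, and the difference between any two lines is strictly monotone. Hence (1) holds and we have a profile.

**Step 3: from a utility function to a solution.** Suppose $u$ realizes the profile. Place each action of a ruler at $s$ at position $U_s(a)$, and place the marks consistently with the prescribed order. The bound rulers of each unknown vector then give a point of $F$.

For a link from $x$ at $s$ to $y$ at $t$, let $D_j$ be the advantage of its better action at realization $j$. The arrangement of the actions and Lemma 2(1) give
$$|y|>D_t\ge\lambda_{st}D_s>\lambda_{st}|x|.$$
So the system has a solution.

**Step 4: from a solution to a utility function.** Take a solution in which the links leaving realizations other than $1$ and $K$ are nearly tight. For a vector $D=\sum_\theta d(\theta)\gamma_\theta$ with $d$ weakly single crossing, put the marks of its ruler at $s$ at $0$ and $D_s$. Give its two actions the utilities $0$ and $d$.

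Place the other marks according to the solution. Give the actions of the links target positions in the prescribed order, very close to their marks.

Consider an upward link from $s$ to $t$. Since $e_s\ne e_t$, we can give its worse action a utility, affine in $\theta$, that attains its two targets. Give its better action the same utility plus a function $d$ supported on $\{1,N\}$, chosen to attain that action's targets. This is possible by strict MLR. The advantage of the better action is
$$D=d(1)\gamma_1+d(N)\gamma_N.$$
Here $\lambda_{st}=\gamma_1(t)/\gamma_1(s)$ and $D_t>\lambda_{st}D_s$, so $d(N)>0$. Hence $d$ is weakly single crossing.

We also need $D$ to be positive at every realization. If $s=1$, this holds because $D_1>0$ and $D_j/\gamma_1(j)$ increases in $j$. If $s>1$, near tightness gives $d(1)>0$, and again it holds. A downward link leaves $K$ and is symmetric to the case $s=1$.

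Give the single actions utility zero for now. Then add $C\cdot L(\theta)$ to the utility of every action, where $L$ is its line and $C$ is large. This adds $C\cdot L(e_s)$ to $U_s$. Actions whose lines differ at $e_s$ are now ranked correctly, and the order among the others is unchanged. Utility differences between actions on different lines become strictly increasing in $\theta$, while differences within pairs are unchanged. By Lemma 5, the profile is realizable. ∎

*Proof of Theorem 2(3).* Apply Lemma 3 to the unsolvable system $z_1<z_2<\dots<z_{n+1}<z_1$, and take the binary-menu dataset generated by the profile. By Lemma 1 it is not rationalizable.

Any $n$ actions avoid all the links created for at least one of the $n+1$ inequalities. Deleting those links leaves a profile constructed as above from a solvable system. That profile is realizable, and a realizing utility function rationalizes the data on the $n$ actions. ∎

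### 6.2 Expressing a binary decision

**Lemma 4.** *If $\pi$ has rank at least three, there are rational points $f^0\ne f^1$ in $F$ such that the open segment between them does not meet $G$.*

*Proof.* The set $G$ is the union of the rational polyhedral cones
$$C_k=\operatorname{cone}(-\gamma_1,\dots,-\gamma_{k-1},\gamma_k,\dots,\gamma_N),\qquad k=1,\dots,N+1.$$
The ratio $r(\theta)=\gamma_\theta(2)/\gamma_\theta(1)$ is strictly increasing. For $2\le k\le N$, take $\rho$ strictly between $r(k-1)$ and $r(k)$. The linear form $D_2-\rho D_1$ is nonnegative on $C_k$ and negative at $\gamma_1$. Also $\gamma_1\notin C_{N+1}$. So $G$ coincides with $C_1$ near $\gamma_1$.

Now work modulo $\mathbb R\gamma_1$. The form $D_2-r(1)D_1$ vanishes at $\gamma_1$ and is positive at $\gamma_2,\dots,\gamma_N$. The image of $C_1$ is therefore a pointed cone, and its dimension is at least two. It has two distinct extreme rays, generated by some $\gamma_i$ and $\gamma_j$ with $1<i<j$.

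For small rational $\eta>0$, the point $f=\gamma_j-\eta\gamma_i$ lies in $F$. By extremality of the ray of $\gamma_j$, it lies outside $C_1+\mathbb R\gamma_1$. So do all points of the segment $(\gamma_1,f]$, and those near $\gamma_1$ consequently lie outside $G$.

Let $f^0=\gamma_1$, and let $f^1$ be the next point of $G$ along the segment. This point exists, is positive and is rational, because the endpoints are positive and rational and $G$ is a finite union of rational polyhedral cones. ∎

*Proof of Theorem 2(2).* The problem is in NP: once the signs of all differences $u(b,\theta)-u(a,\theta)$ are guessed, realizability is a linear feasibility problem.

For hardness we reduce from 3-SAT. By Lemma 4 and compactness, there is a rational $\eta>0$, smaller than every coordinate of $f^0$ and $f^1$, with the following property. If $D\in F$ and $z^0,z^1>0$ satisfy
$$\big|D_s-z^0f^0_s-z^1f^1_s\big|<\eta\,(z^0+z^1)\qquad\text{for all }s,\tag{6}$$
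then $\min\{z^0,z^1\}<(z^0+z^1)/10$.

Given a formula, introduce one scalar $w$. For each Boolean variable, introduce a vector $D$ and scalars $z^0,z^1$, one for each of its two literals. Impose (6) and $z^0+z^1<2w$. For each clause, require the scalars of its three literals to sum to more than $w$. All these constraints have the form (4), with coefficients in a fixed finite set.

Suppose the formula is satisfiable. Set $w=3/4$, give each true literal the value $1$, and give each false literal a small positive value. Let $D$ be the point $f^0$ or $f^1$ that corresponds to the true literal. This solves the system.

Conversely, in any solution the smaller literal of each variable has value below $w/5$. Declare it false. A clause with three false literals would have a sum below $3w/5$, so every clause is satisfied.

Lemmas 3 and 1 turn the system into the required binary-menu dataset in polynomial time. ∎

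## 7 Revealed Informedness

Bhatt (2025) uses state conditional data to compare the information of two DMs. With many menus, something can be learned without any record of the state.

Suppose the analyst sees only the unconditional frequencies $\bar p_{ab}=\int p_{ab}\,d\mu_0$, and knows neither $\Theta$ nor the prior. The numbers $\int P_s\,d\mu_0$ are strictly decreasing in $s$. The frequencies of an MBEU-DM therefore still determine her revealed profile. Call the precision of her revealed information structure, which is a coarsening of her actual signal, her *revealed precision*.

**Theorem 3.** *Consider MBEU-DMs whose signals have full support.*

1. *For all $K\ge2$ and $m\ge7$, there are unconditional binary choice frequencies on $6mK$ actions that some such DM generates, and that force every such DM who generates them to have at least $K$ states and revealed precision at least $m^2/36$.*
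2. *Suppose unconditional frequencies on $M$ actions come from an MBEU-DM and reveal at least two rankings. Then for every finite $\kappa>M^2$ they are generated by such a DM with revealed precision $\kappa$.*

*Proof.* Take any profile of length $K\ge2$ on $M$ actions, and any positive probabilities for its rankings. For $\kappa>M^2$, put $\delta=\kappa^{-1/2}$ and $\Theta=\{1,\dots,K\}$. Let the joint probability of $(s,\theta)$ be $w_s\delta^{|s-\theta|}$, with $w_s$ chosen to give the required marginal probability of $s$.

This signal is MLR-ordered and has full support. Each ratio $\pi_{s+1}/\pi_s$ takes two values, and it jumps by the factor $\kappa$ between states $s$ and $s+1$. So the precision is $\kappa$. By Theorem 1(2) the profile is realizable, which proves the second part.

For the first part, apply this construction to the profile of Proposition 2. Every DM who generates the same frequencies has the same revealed profile, and so has revealed precision at least $m^2/36$. Precision above $1$ requires $K$ distinct states. ∎

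Taking $K=2$, the largest precision that choices among $M$ actions can certify is of order exactly $M^2$.

## 8 Discussion

**Independent tests of the hypotheses.** A rejection on one menu does not say whether utility or information is at fault. With many menus the two can be separated. Suppose there are finitely many states, a dataset passes the MLR test, and its revealed signal has rank $K$. Then the equations for $U_1,\dots,U_K$ can be solved for $u$, so some Bayesian DM with that MLR-ordered signal generates the data. If the dataset is not rationalizable, single crossing is refuted even though MLR-ordered information and monotone choice are both consistent with the observations. Section 3 gives such a case.

**Identifying testable restrictions.** Theorem 2 limits what a characterization for finitely many states can look like. It cannot consist of conditions on boundedly many actions. Unless P = NP, it cannot be checked in polynomial time, even for one fixed signal with three states and three realizations.

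**Limits of the results.** The bounds in Theorem 1 differ by a factor of order $K$, and we do not determine the best dependence on $K$. The recovery of a complete profile uses all binary menus, menu independent information and the absence of ties. Theorems 1 and 2 also assume that the revealed signal has full support.

## Appendix A. Proof of Lemma 1

Consider an MBEU-DM. For $a<b$, let $d=u(b,\cdot)-u(a,\cdot)$, and let $D_s^+$ and $D_s^-$ be the integrals of $\pi_s$ against the positive and negative parts of $d$. For $s<t$, the SCP and MLR give $D_t^-D_s^+\le D_s^-D_t^+$. Hence $D_s^+>D_s^-$ implies $D_t^+\ge D_t^-$, and the inequality is strict because there are no ties. The DM's rankings thus satisfy (1).

Equal rankings therefore occur at consecutive realizations. Pooling them preserves MLR and the rankings, and gives a realizable profile that generates the same data.

Next, take any MLR-ordered $\pi$ and any profile of the same length, and let the best action under $\succ_s$ be chosen at $s$. Put $P_j=\sum_{s\ge j}\pi_s$. By (1), $p_{ab}=P_j$, where $j$ is the first realization with $b\succ_ja$, or $K+1$ if there is none. The $P_j$ are distinct. Each $j\in\{2,\dots,K\}$ occurs for some pair, because consecutive rankings differ. So condition 1 of the test holds, and the data reveal $\pi$ and the profile.

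It remains to interpret the other two conditions, given condition 1. A cycle of $\succ_s$ on $a<b<c$ occurs exactly when $P_s$ separates $p_{ac}$ from both $p_{ab}$ and $p_{bc}$. Condition 2 is thus equivalent to the transitivity of every $\succ_s$.

Action $a$ is best in $B$ under $\succ_s$ exactly when $p_{ba}\ge P_s$ for every lower $b\in B$ and $p_{ac}\le P_{s+1}$ for every higher $c\in B$. Summing $\pi_s$ over these $s$ gives the formula in condition 3.

So a dataset passes the test exactly when it is generated by an MLR-ordered structure and a profile, and these are then the revealed ones. Both assertions follow. ∎

## Appendix B. Proof for the Binary Case

**Lemma 5.** *Let $\Theta$ be finite. Suppose each $U_s$ represents $\succ_s$, and $u(b,\cdot)-u(a,\cdot)$ is weakly single crossing whenever $a<b$. Then the profile is realizable.*

*Proof.* For small $\eta\in(0,1)$, put
$$\tilde u(a,\theta)=\sum_{\theta'}\eta^{(\theta-\theta')^2}u(a,\theta').$$
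This function is close to $u$, so it induces the same strict rankings. A difference that is identically zero remains so. For any other difference $d$, choose a half-integer $c$ with $(\theta'-c)d(\theta')\ge0$ for all $\theta'$. The new difference $\tilde d$ satisfies
$$\eta^{-(\theta-c)^2}\,\tilde d(\theta)=\sum_{\theta'}d(\theta')\,\eta^{(c-\theta')(2\theta-\theta'-c)}.$$
Every nonzero term on the right is strictly increasing in $\theta$. Hence $\tilde u$ satisfies the SCP. ∎

*Proof of Proposition 1.* Put $r(\theta)=\gamma_\theta(K)/\gamma_\theta(1)$. If $r(1)=r(N)$, MLR would make all likelihood ratios constant and the rank would be one. Thus $r(1)<r(N)$, and $\gamma_1,\gamma_N$ span all the $\gamma_\theta$.

Suppose $u$ realizes the profile. Then $U_s=\gamma_1(s)v+\gamma_N(s)w$ for some $v,w$, which is condition 1. Let $a<b$ with $b\succ_1a$, and put $D_s=U_s(b)-U_s(a)$. Lemma 2(1) gives
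$$0\le D_K-r(1)D_1=\gamma_N(1)\,[r(N)-r(1)]\,[w(b)-w(a)],$$
which is condition 2. Condition 3 is symmetric.

Conversely, given $v$ and $w$, let $u$ equal $v$ in state $1$, $w$ in state $N$, and zero elsewhere. By Lemma 5 it suffices to exclude a pair $a<b$ with $v(b)>v(a)$ and $w(b)<w(a)$. For such a pair, conditions 2 and 3 force $a\succ_1b$ and $b\succ_Ka$, so $D_1<0<D_K$. But
$$\frac{D_s}{\gamma_1(s)}=[v(b)-v(a)]+\frac{\gamma_N(s)}{\gamma_1(s)}\,[w(b)-w(a)]$$
is weakly decreasing in $s$, a contradiction. ∎
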